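# The Jump Measure of Free Discontinuity Regression

Claude

*Autonomous unpublished manuscript*

### With a Sharp Window for the Tuning Parameters

**Abstract**

Free Discontinuity Regression estimates a surface $f$ through a convex relaxation of the Mumford–Shah functional, with fidelity weight $\lambda$ and jump penalty $\nu$. The identification theorem of Gunsilius and Van Dijcke concerns Hausdorff convergence to the graph of $f$, which cannot tell a jump from a steep ramp. We identify the jumps themselves. Let $f$ be a bounded $SBV$ function whose jump set has finite area, and let the design density be bounded above and below. Every solution, binary or not, carries a measure recording the locations, traces and normals of its jumps. If $\nabla f\in L^2$ and $\nu$ is fixed, this measure converges to that of $f$ as $\lambda\to\infty$, total area included, with flat-norm error $o(\lambda^{-1/4})$. For densities of bounded variation and $1\le p<\infty$, convergence holds for all $f$ with $\nabla f\in L^p$ if and only if $\nu=o(\lambda^{1/2})$ and $\liminf\nu\lambda^{1/2-1/p}>0$. For the continuum program applied to binned i.i.d. sub-Gaussian data on a cube, we prove almost sure convergence in a joint limit. With a different tuning, $p>1$ and a box-counting bound on the jump set, the flat-norm rate is minimax up to a logarithm.

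**Keywords:** bounded variation, calibration, flat norm, identification, Mumford–Shah functional, nonparametric regression.

## 1 Introduction

When a regression surface breaks along an unknown boundary, the break is often the object of interest. One wants to know where the boundary lies, how large it is, and by how much the outcome changes across it. Gunsilius and Van Dijcke (2024), henceforth GVD, proposed Free Discontinuity Regression (FDR) for this purpose. It minimizes the convex relaxation of the functional of Mumford and Shah (1989) developed by Alberti et al. (2003) and Pock et al. (2009).

Theorem 1 of GVD states that, for fixed $\nu$ and $\lambda\to\infty$, the jump set of the lifted solution approaches the graph of $f$ in Hausdorff distance. It assumes that $\nabla f\in L^2$ and that $f$ is Lipschitz away from its jumps. Closeness of graphs, however, does not determine jumps. A steep ramp is close to a step, and a fine staircase is close to a slope. The theorem therefore leaves open whether FDR erases true discontinuities or creates false ones. It also does not say how $\nu$ may vary with $\lambda$.

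This article answers both questions in every dimension. The Lagrange multiplier of the constraint involving $\nu$ is a measure on locations, pairs of traces and normals. Theorem 1 shows that it converges to the corresponding measure of $f$, with a rate and without any Lipschitz assumption. Theorem 2 finds all tuning sequences for which this holds over each class $\nabla f\in L^p$, when the design density has bounded variation. Theorems 3 and 4 treat sampled data.

The main difficulty is that relaxed solutions need not be graphs of functions. Indeed, Carioni and Patrini (2026) show that the relaxation of the planar Dirichlet problem has a gap. A second difficulty arises as $\nu\to0$. The jump term is then a vanishing part of the energy, so the remaining terms must be controlled up to $o(\nu)$. We handle both with an approximate calibration whose error is a small multiple of the jump term, whatever the shape of the jump set.

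The closest earlier results concern the non-convex functional. Richardson (1992) proved Hausdorff convergence of its discontinuity sets as $\lambda\to\infty$. Morini (2002) proved exact recovery of smooth jump sets by constructing a calibration. For fixed $\nu$ and $\nabla f\in L^2$, convergence of the area of non-convex minimizers follows from lower semicontinuity in $SBV$ (Ambrosio et al., 2000). Blake and Zisserman (1987) computed a contrast threshold and a gradient limit in model cases, and these two effects lie behind the two ends of our window. Caroccia et al. (2020) obtained continuum limits on random graphs for fixed parameters.

In statistics, edge estimation goes back at least to Korostelev and Tsybakov (1993). Henneuse (2024) gives Hausdorff rates for multivariate jump sets with jump sizes bounded below. Our loss measures locations and sizes together and allows arbitrarily small jumps.

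## 2 Free Discontinuity Regression

This section sets up the program and defines its jump measure. Appendix A collects the notation.

### 2.1 Regression framework

The model is
$$Y_i=f(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\tag{1}$$
with $X_i$ in a bounded Lipschitz domain $\mathcal X\subset\mathbb R^d$, $d\ge1$. We write $\mathcal H$ for $\mathcal H^{d-1}$ and $S_u$ for the discontinuity set of $u$. Given a datum $g:\mathcal X\to[0,1]$, a weight $w$ and $\lambda,\nu>0$, put
$$MS(u)=\int_{\mathcal X}w\left(|\nabla u|^2+\lambda(u-g)^2\right)dx+\nu\,\mathcal H(S_u).\tag{2}$$
In the population problem, $g=f$ and $w$ is the design density.

**Assumption 1.** *$f\in SBV(\mathcal X)$, $0\le f\le1$ and $\mathcal H(S_f)<\infty$. The weight is measurable, with $1/k\le w\le k$.*

The range $[0,1]$ is a normalization, since rescaling the outcome only multiplies $\nu$ by a constant. The set $S_f$ may be dense.

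### 2.2 The convex relaxation and its jump measure

The lifted unknown is $v(x,t)=\mu_x((t,\infty))$, where $(\mu_x)$ is a measurable family of probability measures on $[0,1]$. Let $\mathcal C$ be the set of such $v$, and write $\mu=\mu_x(dt)\,dx$. The subgraph indicator $\mathbb 1_u$ corresponds to $\mu_x=\delta_{u(x)}$.

Let $\mathcal T$ be the space of smooth fields $\Phi:\mathcal X\times\mathbb R\to\mathbb R^d$ that vanish for $x$ outside a compact subset of $\mathcal X$. The FDR objective is
$$E(v)=\lambda\int w(t-g)^2d\mu+\sup_\Phi\left\{-\int\Big(\operatorname{div}_x\Phi+\frac{|\partial_t\Phi|^2}{4w}\Big)d\mu\right\}.\tag{3}$$
The supremum runs over $\Phi\in\mathcal T$ with $|\Phi(x,t)-\Phi(x,s)|\le\nu$ for $s,t\in[0,1]$. This is the objective of GVD with the last component of the dual field eliminated; see Appendix A. The estimated surface is the level set $\hat u(x)=\inf\{t:v(x,t)\le1/2\}$.

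A jump is described by its location, its lower and upper traces, and its normal. These form a point $(x,s,t,\rho)$ of the compact space
$$Z=\overline{\mathcal X}\times\{0\le s\le t\le1\}\times\mathbb S^{d-1}.$$
The *jump measure* $\gamma_u$ of a function $u$ is the image of $\mathcal H\llcorner S_u$ under $x\mapsto(x,u^-,u^+,\rho_u)$. Its total mass $|\gamma_u|$ is $\mathcal H(S_u)$.

**Definition 1.** A *triple* $(\mu,a,\gamma)$ consists of $\mu$ as above, a field $a\in L^1(\mu;\mathbb R^d)$ and a finite positive measure $\gamma$ on $Z$, such that
$$\int(\operatorname{div}_x\Phi+a\cdot\partial_t\Phi)\,d\mu+\int\big(\Phi(x,t)-\Phi(x,s)\big)\cdot\rho\,d\gamma=0\qquad\text{for all }\Phi\in\mathcal T.\tag{4}$$

Identity (4) splits $D_xv$ into a slope $a$ and jumps $\gamma$. For $(\delta_u,\nabla u,\gamma_u)$ it is the chain rule.

**Proposition 1.** *Let $1/k\le w\le k$. Then $E$ has a minimizer in $\mathcal C$, and*
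$$E(v)=\min\Big\{\int w\big(|a|^2+\lambda(t-g)^2\big)d\mu+\nu|\gamma|:\ (\mu,a,\gamma)\text{ is a triple}\Big\},\tag{5}$$
*with $\min\emptyset=\infty$. If $v=\mathbb 1_u$ with $u\in SBV$ and $MS(u)<\infty$, the only optimal pair is $(\nabla u,\gamma_u)$.*

We call any optimal $\gamma$ in (5) a *jump measure of $v$*. All our results hold for every choice of optimal pair. The discrete counterpart of $\gamma$ is the array of multipliers that the algorithm of Strekalovskiy et al. (2012), used by GVD, already computes.

**Definition 2.** For $\delta\ge0$, an element $v\in\mathcal C$ is a *$\delta$-solution* if $E(v)\le\inf_{u\in SBV}MS(u)+\delta\nu$.

Minimizers of $E$ over $\mathcal C$ are $0$-solutions. So are minimizers over the $SBV$ elements of $\mathcal C$, which GVD consider, and so are subgraph indicators of minimizers of (2).

## 3 Statistical Properties

We state the results here and prove them in Appendix B. They involve a length, a height, and a modulus of integrability:
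$$\ell=\lambda^{-1/2},\qquad \tau=\sqrt{\nu\ell}=\nu^{1/2}\lambda^{-1/4},\qquad \omega_f(\ell)=\sup_{|A|\le\ell}\int_A|\nabla f|\,dx.$$
Up to constants, $\ell$ and $\tau$ are the smoothing scale and the contrast threshold of Blake and Zisserman (1987).

Rates are measured in the flat distance
$$\mathbb F(\gamma,\gamma')=\sup\big\{\langle\gamma-\gamma',q\rangle:\ q\in\mathcal T,\ |q|\le1,\ |\operatorname{div}_xq|\le1\big\},\qquad\langle\gamma,q\rangle=\int\!\!\int_s^tq(x,r)\cdot\rho\,dr\,d\gamma .$$
This pseudometric compares the vertical walls of two graphs. Fields $q$ independent of $r$ show that it dominates the flat-norm error in the jump part $(f^+-f^-)\rho_f\,\mathcal H\llcorner S_f$ of $Df$.

### 3.1 Identification of Jump Locations, Sizes and Area

**Theorem 1.** *Let Assumption 1 hold and $g=f$. Consider a sequence of parameters with $\lambda\to\infty$ and $\tau\to0$. Suppose that either*

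- *(A) $\nabla f\in L^2$ and $\liminf\nu>0$, or*
- *(B) $w\in BV(\mathcal X)$ and $\omega_f(\ell)=o(\tau)$.*

*Then every sequence of $\delta$-solutions with $\delta\to0$ has the following properties.*

1. *$\int\varphi\,d\gamma\to\int_{S_f}\varphi(x,f^-,f^+,\rho_f)\,d\mathcal H$ for every $\varphi\in C(Z)$. In particular, $|\gamma|\to\mathcal H(S_f)$.*
2. *$\mathbb F(\gamma,\gamma_f)=o(\tau)$ and $\int_{\mathcal X}(|\hat u-f|-\tau)_+^2dx=o(\nu/\lambda)$.*
3. *If $\nabla f\in L^2$ and $\nu$ is bounded, then $\int|a-\nabla f|^2d\mu\to0$, and $|Dv|$ converges weakly to $\mathcal H^d$ restricted to the complete graph $\Gamma_f$.*

Case (A) includes the setting of GVD, without their Assumption 2. There all three conclusions hold, and the rate is $o(\lambda^{-1/4})$. Case (B) allows $\nu\to0$ and $\nabla f\notin L^2$. Since $\omega_f(\ell)\to0$, every $f$ in Assumption 1 is identified by some tuning when $w\in BV$.

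Part 1 rules out both failures described in the introduction: in the limit no area is lost and none is added. It also identifies the joint distribution of location and jump size. Part 3 is a counterpart, for surface measures, of the Hausdorff statement of GVD. We neither use nor reprove that statement.

### 3.2 The Admissible Hyperparameters

The conditions of Theorem 1 are sharp on every $L^p$ class.

**Theorem 2.** *Let $w\in BV(\mathcal X)$ with $1/k\le w\le k$, let $1\le p\le\infty$, and consider a sequence of parameters with $\lambda\to\infty$. The following are equivalent.*

*(I) For every $f$ as in Assumption 1 with $\nabla f\in L^p$, the jump measures of the minimizers of $E$ with $g=f$ converge weakly to $\gamma_f$.*

*(II) $\nu\lambda^{-1/2}\to0$, and*
$$\liminf\nu\lambda^{1/2-1/p}>0\quad\text{if }p<\infty,\qquad\qquad\nu\lambda^{1/2}\to\infty\quad\text{if }p=\infty.\tag{6}$$

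*If $\nu\lambda^{-1/2}\not\to0$, some non-constant, piecewise constant $f$ has $|\gamma|\le\mathcal H(S_f)/2$ along a subsequence. If $\nu\lambda^{-1/2}\to0$ but (6) fails, some continuous $f\in W^{1,p}$ has $|\gamma|\to\infty$ along a subsequence.*

For $p=2$ the window is $1\lesssim\nu\ll\sqrt\lambda$, so a fixed $\nu$ lies exactly at its lower edge. For $p=1$ it is empty. Taking $\lambda$ much larger than $\nu$ is not enough: both $\nu=1/\lambda$ and $\nu=\sqrt\lambda$ fail, even for bounded gradients.

### 3.3 The Empirical Estimator and Convergence

**Assumption 2.** *$\mathcal X=(0,1)^d$, and the pairs $(X_i,Y_i)$ are i.i.d. from (1). The density of $X_i$ lies in $[1/k,k]$, and $\mathbb E[e^{s\varepsilon_i}\mid X_i]\le e^{\sigma^2s^2/2}$ for all $s$. The weight may depend on the data, and satisfies $1/k\le w\le k$ and $|Dw|(\mathcal X)\le k$.*

The weight need not estimate the density. In particular $w\equiv1$ is allowed.

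Divide $\mathcal X$ into $N^d$ equal cells. Let $\hat f_N$ be the cell average of the $Y_i$, clipped to $[0,1]$ and set to $0$ on empty cells. The empirical program is (3) with $g=\hat f_N$. We study it on the continuum. A numerical solver is covered to the extent that it returns a $\delta$-solution; we do not analyze the finite-difference scheme of GVD.

The consistency results of GVD give weak\* convergence of $v$, which does not control jumps. The next theorem controls them in a single joint limit.

**Theorem 3.** *Let Assumptions 1 and 2 hold. As $n\to\infty$, suppose that the deterministic parameters satisfy $\lambda\to\infty$, $\tau\to0$, $\delta\to0$, and*
$$\omega_f(\ell)=o(\tau),\qquad\lambda=o(\nu N),\qquad N^d\log n=o(n\tau^2).$$
*Then, almost surely, parts 1 and 2 of Theorem 1 hold for every sequence of empirical $\delta$-solutions.*

For fixed $\nu$ and $\nabla f\in L^2$, the conditions on $\lambda$ and $N$ reduce to $\lambda\to\infty$, $\lambda=o(N)$ and $N^d\sqrt\lambda\log n=o(n)$.

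For a uniform rate we use a box-counting condition, as in Hütter and Rigollet (2016). Fix $1<p\le\infty$ and $L\ge2$, and put $\beta=1-1/p$. Let $\mathcal F_p(L)$ consist of the $f\in SBV(\mathcal X;[0,1])$ such that:

- $\|\nabla f\|_p\le L$ and $\mathcal H(S_f)\le L$;
- for every $N$, at most $LN^{d-1}$ closed cells meet $S_f$ in a set of positive $\mathcal H$-measure.

**Theorem 4.** *Let Assumption 2 hold and choose*
$$N=\big\lfloor(n/\log n)^{1/(d+2\beta)}\big\rfloor,\qquad\lambda=N^2,\qquad\nu=\nu_0N^{1-2\beta},$$
*where the constant $\nu_0$ is large enough in terms of $d,p,k,L,\sigma$. For all large $n$, uniformly over $f\in\mathcal F_p(L)$, with probability at least $1-n^{-2}$ every empirical $1$-solution satisfies*
$$\mathbb F(\gamma,\gamma_f)\le C(\log n/n)^{\beta/(d+2\beta)}.$$
*Conversely, for the uniform design and independent $N(0,\sigma^2)$ errors with $\sigma>0$, there is $c>0$ such that for every $n$ and every estimator $\hat\gamma$,*
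$$\sup_{f\in\mathcal F_p(L)}\mathbb P_f\Big(\mathbb F(\hat\gamma,\gamma_f)\ge c\,n^{-\beta/(d+2\beta)}\Big)\ge c.$$

For $p=2$ the penalty $\nu$ is fixed and the exponent is $1/(2d+2)$. The bins in Theorem 4 are coarser than Theorem 3 permits, and we do not claim that the area converges under this tuning.

## 4 Conclusion

The multiplier in the FDR program identifies the locations, traces, normals and area of the jumps, without smoothness of the jump set or tightness of the relaxation. For weights of bounded variation, Theorem 2 describes all tuning sequences for which this holds on each $L^p$ class. We leave open whether data-driven rules select parameters in that window, and whether the logarithm in Theorem 4 can be removed.

## A Notation and Definitions

We follow Ambrosio et al. (2000), cited below as AFP. For $u\in SBV$, the traces are ordered so that $u^-<u^+$, and
$$Du=\nabla u\,dx+(u^+-u^-)\rho_u\,\mathcal H\llcorner S_u.$$
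The complete graph $\Gamma_u$ is the reduced boundary of the subgraph in $\mathcal X\times\mathbb R$. We use the coarea formula, the chain rule and the slicing theorems (AFP, Theorems 3.40, 3.96, 3.107 and 3.108).

Lebesgue measure is written $|A|$. The function $\eta_r$ is a standard mollifier supported in $B_r$. We fix $\chi\in C_c^\infty((-2,2);[0,1])$ with $\chi=1$ on $[-1,1]$. We always assume $\ell\le1$. Unless stated otherwise, constants $C$ depend only on $d$, $\mathcal X$ and $k$.

Let $\omega=\omega_u(\ell)$. The set $\{|\nabla u|>\omega/\ell\}$ has measure at most $\ell$, since otherwise a subset of measure $\ell$ would violate the definition of $\omega$. Hence
$$|\nabla u|\le\omega/\ell+e,\qquad e:=(|\nabla u|-\omega/\ell)_+,\qquad\int e\,dx\le\omega.\tag{7}$$
We extend $e$ by zero outside $\mathcal X$.

**Relation to the objective of GVD.** They maximize $\int p\cdot Dv$ over fields with $p^t\ge|p^x|^2/(4w)-\lambda w(t-g)^2$ and $|\int_s^tp^x|\le\nu$. Finite energy forces $\mu=-D_tv\ge0$. Writing $p^x=\partial_t\Phi$ and taking the smallest $p^t$ gives (3).

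This $p^t$ is only measurable. If $g$ and $w$ are continuous almost everywhere, approximation from above shows that continuous $p^t$ give the same value. For rougher data, (3) is our definition.

Restricting $\mu_x$ to $[0,1]$ loses nothing. Clipping mass that lies outside strictly lowers the first term of (3). It does not raise the second, as one sees by composing $\Phi(x,\cdot)$ with smooth, $1$-Lipschitz, $[0,1]$-valued approximations of the clipping map.

Related formulations appear in Möllenhoff and Cremers (2017) and Bostelmann et al. (2026).

## B Proofs

### B.1 Proof of Proposition 1

We begin with three lemmas that are used throughout. In them, $u\in SBV\cap L^\infty$ and $\mathcal H(S_u)<\infty$. The definitions of $\gamma_u$ and $\mathbb F$, and identity (4) for $(\delta_u,\nabla u,\gamma_u)$, do not require $0\le u\le1$. The first lemma adapts the doubling of variables of Kružkov (1970).

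**Lemma 1.** *Let $(\mu,a,\gamma)$ be a triple. Let $\Psi(x,t,r)$ be a smooth $\mathbb R^d$-valued field with compact support in $x$, and put*
$$\mathcal D\Psi(x,t)=\big(\operatorname{div}_x\Psi+a\cdot\partial_t\Psi+\nabla u\cdot\partial_r\Psi\big)\big|_{r=u(x)}.$$
*Then $\left|\int\mathcal D\Psi\,d\mu\right|\le2\|\Psi\|_\infty\big(|\gamma|+\mathcal H(S_u)\big)$.*

*Proof.* For small $h$, the field $\Phi_h(x,t)=\int\eta_h(x-y)\Psi(x,t,u(y))\,dy$ lies in $\mathcal T$. Integrate by parts in $y$ and apply the chain rule to $y\mapsto\Psi(x,t,u(y))$. This gives
$$\operatorname{div}_x\Phi_h=\int\eta_h(x-y)\big[\operatorname{div}_x\Psi+\nabla u(y)\cdot\partial_r\Psi\big](x,t,u(y))\,dy+j_h(x,t),$$
where $|j_h(x,t)|\le2\|\Psi\|_\infty\int_{S_u}\eta_h(x-y)\,d\mathcal H(y)$. This bound does not depend on $t$, so $\int|j_h|\,d\mu\le2\|\Psi\|_\infty\mathcal H(S_u)$.

Let $o_h(x)=\int\eta_h(x-y)|u(y)-u(x)|\,dy$, and define $o_h'$ in the same way from $\nabla u$. On compact sets, $o_h\to0$ boundedly almost everywhere and $o_h'\to0$ in $L^1$. The derivatives of $\Psi$ are locally Lipschitz in $r$, so on the $x$-support of $\Psi$,
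$$|\operatorname{div}_x\Phi_h+a\cdot\partial_t\Phi_h-j_h-\mathcal D\Psi|\le C_{\Psi,u}\big[(1+|a|+|\nabla u|)\,o_h+o_h'\big].$$
The right side tends to $0$ in $L^1(\mu)$. Now insert $\Phi_h$ in (4), where the $\gamma$-term is at most $2\|\Psi\|_\infty|\gamma|$ in absolute value. ∎

**Lemma 2.** *For every triple and every $\theta>0$,*
$$\mathbb F(\gamma,\gamma_u)\le4\theta\big(|\gamma|+\mathcal H(S_u)\big)+C\int_{\{|t-u|>\theta\}}\big(|t-u|+|a|+|\nabla u|\big)d\mu.$$

*Proof.* Take $q$ admissible for $\mathbb F$, and set $\Phi=\int_0^tq$ and $\Psi=\Phi(x,t)-\Phi(x,r)$. Identity (4), for the triple and for $u$, gives $\langle\gamma-\gamma_u,q\rangle=-\int\mathcal D\Psi\,d\mu$. Moreover,
$$|\Psi|,\ |\operatorname{div}_x\Psi|\le|t-r|,\qquad|\partial_t\Psi|,\ |\partial_r\Psi|\le1.$$
Put $\Psi_1=\Psi\,\chi((t-r)/\theta)$. Then $\|\Psi_1\|_\infty\le2\theta$, and Lemma 1 yields the first term. The function $\mathcal D(\Psi-\Psi_1)$ vanishes where $|t-u|\le\theta$. Elsewhere it is at most $C(|t-u|+|a|+|\nabla u|)$ in absolute value. ∎

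**Lemma 3.** *Let $0\le u\le1$, and let $\gamma$ be a positive measure on $Z$ with $\mathbb F(\gamma,\gamma_u)=0$ and $|\gamma|\le\mathcal H(S_u)$. Then $\gamma=\gamma_u$.*

*Proof.* Disintegrate $\gamma$ into probability measures $\gamma_x$ over its $x$-marginal. Write that marginal as $m\,\mathcal H\llcorner S_u$ plus a singular part. Test with $q=\varphi(x)\psi'(t)$, where $\psi$ ranges over a countable set of smooth Lipschitz functions dense in $C[0,1]$. For $\mathcal H$-almost every $x\in S_u$ and all $\psi\in C[0,1]$, we obtain
$$m(x)\int(\psi(t)-\psi(s))\,\rho\,d\gamma_x=(\psi(u^+)-\psi(u^-))\,\rho_u.$$
At such an $x$, choose $\psi(t)=|t-u^-|/(|t-u^-|+|t-u^+|)$. Then
$$1=m(x)\int(\psi(t)-\psi(s))\,\rho\cdot\rho_u\,d\gamma_x\le m(x).$$
The mass bound now forces $m=1$ and the singular part to vanish. The last integrand therefore equals $1$ for $\gamma_x$-almost every $(s,t,\rho)$. Since $s\le t$, this means $(s,t,\rho)=(u^-,u^+,\rho_u)$. ∎

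*Proof of Proposition 1.* The measures $\mu$ form a weak\* compact set. Their $x$-marginal is fixed, so $\mu\mapsto\int F\,d\mu$ is continuous whenever $F$ is bounded, measurable in $x$ and continuous in $t$. Thus $E$ is lower semicontinuous and has a minimizer.

Let $S$ be the supremum in (3). By (4) and Young's inequality, $S\le\int w|a|^2d\mu+\nu|\gamma|$ for every triple. For the converse, suppose $S<\infty$. Let $\mathcal Y=L^2(\mu;\mathbb R^d)\times C(Z)$, and define
$$A\Phi=\big(\partial_t\Phi,\ (\Phi(x,t)-\Phi(x,s))\cdot\rho\big)\in\mathcal Y,\qquad\Lambda\Phi=-\int\operatorname{div}_x\Phi\,d\mu.$$
Let $J(q,h)=\int|q|^2/(4w)\,d\mu$ if $h\le\nu$ on $Z$, and $J=\infty$ otherwise.

The convex function $V(y)=\inf_{\Phi\in\mathcal T}\{J(A\Phi+y)-\Lambda\Phi\}$ has $V(0)=-S$. It is bounded above near $0$ because $V\le J$. It therefore has a subgradient $y^*=(a,\gamma)\in\mathcal Y^*$ at $0$, which means
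$$J(y)-\langle y^*,y\rangle\ge-S+\Lambda\Phi-\langle y^*,A\Phi\rangle\qquad\text{for all }y\text{ and }\Phi.$$
Linearity in $\Phi$ forces $\Lambda\Phi=\langle y^*,A\Phi\rangle$, which is (4). What remains is $J^*(y^*)\le S$. This says that $\gamma\ge0$ and $\int w|a|^2d\mu+\nu|\gamma|\le S$, proving (5).

If $v=\mathbb 1_u$, Lemma 2 with $\theta\to0$ gives $\mathbb F(\gamma,\gamma_u)=0$ for every triple. Then (4) with $\Phi=t\varphi(x)$ gives $a=\nabla u$. An optimal $\gamma$ thus has $|\gamma|\le\mathcal H(S_u)$, and Lemma 3 applies. ∎

### B.2 Proof of Theorem 1

The proof has three ingredients. Lemma 4 bounds $|\gamma|$ using any function that nearly solves the Euler–Lagrange equation with a small flux. Lemma 5 builds such a function from a rough approximation of the datum. Lemma 6 supplies that approximation.

For an optimal pair $(a,\gamma)$, define the excess
$$W(u)=\frac1\nu\int\big(|a-\nabla u|^2+\lambda(t-u)^2\big)d\mu.$$
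The test field in the next lemma is modelled on the calibrations of jump-free minimizers in Alberti et al. (2003). Lemma 1 lets us use it when $u$ has jumps.

**Lemma 4.** *There is $\epsilon_0=\epsilon_0(k)>0$ with the following property. Let $u\in SBV\cap L^\infty$ with $MS(u)<\infty$. Let $P\in C_c^\infty(\mathcal X;\mathbb R^d)$ satisfy $\ell|P|+\ell^2|\operatorname{div}P|\le\epsilon\tau$, where $\epsilon\le\epsilon_0$. Put*
$$R=\frac1\nu\int_{\mathcal X}\Big(|P-w\nabla u|^2+\ell^2|\operatorname{div}P-\lambda w(u-g)|^2\Big)dx.$$
*Then every $\delta$-solution satisfies*
$$|\gamma|+\frac{W(u)}{2k}\le\mathcal H(S_u)+C\big(\epsilon\,\mathcal H(S_u)+R+\delta\big).$$

*Proof.* Write $\alpha=a-\nabla u$, $y=t-u$, $H=\mathcal H(S_u)$ and $W=W(u)$. Expand the squares in (5) around $u$, and use $E(v)\le MS(u)+\delta\nu$:
$$\delta\ge|\gamma|-H+\frac Wk+\frac2\nu\int\big(w\nabla u\cdot\alpha+\lambda w(u-g)\,y\big)d\mu.$$
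By Cauchy–Schwarz, the last term is at least
$$\frac2\nu\int(P\cdot\alpha+y\operatorname{div}P)\,d\mu-2\sqrt{RW}.$$

Let $\psi(y)=y\chi(y/\tau)$ and $\Psi=P(x)\psi(t-r)$. Then $\|\Psi\|_\infty\le2\epsilon\tau^2/\ell=2\epsilon\nu$, and Lemma 1 gives
$$\Big|\int\big(\psi'(y)P\cdot\alpha+\psi(y)\operatorname{div}P\big)d\mu\Big|\le4\epsilon\nu(|\gamma|+H).$$
The remainder $(1-\psi')P\cdot\alpha+(y-\psi)\operatorname{div}P$ vanishes unless $|y|>\tau$. There its absolute value is at most
$$C\epsilon\tau\big(|\alpha|/\ell+|y|/\ell^2\big)\le C\epsilon(|\alpha|^2+\lambda y^2).$$
Collecting terms,
$$\delta\ge(1-8\epsilon)|\gamma|-(1+8\epsilon)H+(1/k-C\epsilon)W-2\sqrt{RW}.$$
Use $2\sqrt{RW}\le W/(4k)+4kR$ and take $\epsilon_0$ small. ∎

For $T>0$ and $M\ge1$, call $u\in SBV\cap L^\infty$ a *$(T,M)$-outline* if $\mathcal H(S_u)<\infty$ and there is $b\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with
$$\ell\|\nabla u\|_\infty+\ell\|b\|_\infty+\ell^2\|\operatorname{div}b\|_\infty\le T,\qquad|\{x\in\mathcal X:\nabla u\ne b\}|\le M\ell.$$

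**Lemma 5.** *Let $|Dw|(\mathcal X)\le k$ and $T=\epsilon\tau$, where $\epsilon\le\epsilon_1(d,\mathcal X,k)$. Let $u$ be a $(T,M)$-outline with $\lambda\int(|g-u|-T)_+^2dx\le\epsilon^2\nu$. Then there is $u_0\in SBV$ with $S_{u_0}=S_u$ and $|u_0-u|+\ell|\nabla u_0|\le CT$, such that every $\delta$-solution satisfies*
$$|\gamma|+\frac{W(u_0)}{2k}\le\mathcal H(S_u)+C\big(\epsilon\,\mathcal H(S_u)+\epsilon^2M+\delta\big).$$

*Proof.* By truncation and approximation in $L^2$, write $g-u=\xi+\xi'$ with $\xi\in C_c^\infty(\mathcal X)$, $|\xi|\le T$ and $\lambda\|\xi'\|_2^2\le4\epsilon^2\nu$.

Let $G_\ell$ be the Bessel kernel, the integrable fundamental solution of $1-\ell^2\Delta$ on $\mathbb R^d$. It satisfies $\|G_\ell\|_1=1$ and $\|\nabla G_\ell\|_1=C/\ell$. Set
$$\zeta=G_\ell*(\xi+\ell^2\operatorname{div}b),\qquad z=b+\nabla\zeta,\qquad u_0=u+\zeta.$$
Then $\zeta$ is smooth, $|\zeta|+\ell|\nabla\zeta|+\ell|z|\le CT$, and $\operatorname{div}z=\lambda(\zeta-\xi)$.

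Next let $w_\ell=\eta_\ell*(w\mathbb 1_{\{\operatorname{dist}(\cdot,\partial\mathcal X)>2\ell\}})\in C_c^\infty(\mathcal X)$, so that $|w_\ell|+\ell|\nabla w_\ell|\le C$. The points within $3\ell$ of $\partial\mathcal X$ have volume at most $C\ell$. On the rest of $\mathcal X$ we have $w_\ell=\eta_\ell*w$, and the integral of $|w_\ell-w|+\ell|\nabla w_\ell|$ there is at most $2\ell|Dw|(\mathcal X)$. Hence
$$\int_{\mathcal X}\big(|w_\ell-w|^2+\ell^2|\nabla w_\ell|^2\big)dx\le C\ell.$$

The field $P=w_\ell z$ satisfies $\ell|P|+\ell^2|\operatorname{div}P|\le C\epsilon\tau$, and
$$P-w\nabla u_0=(w_\ell-w)z+w(b-\nabla u),$$
$$\operatorname{div}P-\lambda w(u_0-g)=\nabla w_\ell\cdot z+\lambda(w_\ell-w)(\zeta-\xi)+\lambda w\xi'.$$
Therefore $\nu R\le C(T/\ell)^2M\ell+C\epsilon^2\nu\le C\epsilon^2M\nu$. Apply Lemma 4 to $u_0$. ∎

For the construction of outlines, let $Q_i=\ell(i+(0,1)^d)$ and $Q_i^*=\ell(i+(-1,2)^d)$, where $i\in\mathbb Z^d$. Keep the indices for which $Q_i^*$ meets $\mathcal X$. The functions $\phi_i=\eta_{\ell/2}*\mathbb 1_{Q_i}$ are supported in $Q_i^*$ and sum to $1$ on $\mathcal X$. Given numbers $m_i$, put
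$$b=\sum_{i,j}\phi_j\,\nabla\phi_i\,[m_i-m_j]_{2T},\tag{8}$$
where $[\cdot]_{2T}$ denotes clipping to $[-2T,2T]$. Then $\ell|b|+\ell^2|\operatorname{div}b|\le CT$. Moreover, $b=\sum_im_i\nabla\phi_i$ at every point of $\mathcal X$ where no nonzero term is clipped.

**Lemma 6.** *Let $f$ satisfy Assumption 1, and put $H=\mathcal H(S_f)$ and $\omega=\omega_f(\ell)$. If $T>0$ and $T\ge6\sqrt d\,\omega$, there is a $(CT,C(1+H))$-outline $u$ with*
$$|u-f|\le2T,\qquad\mathcal H(S_u)\le H+C(1+H)\,\omega/T.$$

*Proof.* *Step 1: increments.* Fix $z$ with $|z|\le3\sqrt d\,\ell$, and consider the points $x$ with $[x,x+z]\subset\mathcal X$. Since $S_f$ is rectifiable, those whose segment meets $S_f$ have measure at most $|z|H$. For almost all the others, slicing and (7) give
$$|f(x+z)-f(x)|\le|z|\Big(\frac\omega\ell+\int_0^1e(x+sz)\,ds\Big).\tag{9}$$
By Markov's inequality, the integral exceeds $\omega/\ell$ on a set of measure at most $\ell$. Thus $|f(x+z)-f(x)|>T$ only on a set of measure at most $C(1+H)\ell$.

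*Step 2: local levels.* If $Q_i^*\subset\mathcal X$, choose $y_i\in Q_i^*$ for which the measure of
$$A_i=\{x\in Q_i^*:|f(x)-f(y_i)|>T\}$$
is at most its average over $y_i$, and put $m_i=f(y_i)$. For the other indices put $m_i=0$ and $A_i=Q_i^*\cap\mathcal X$. These latter sets lie within $C\ell$ of $\partial\mathcal X$. Integrating Step 1 over $z$, and using the bounded overlap of the cubes, we get
$$\sum_i|A_i|\le C(1+H)\ell.$$
By (7), it follows that $\sum_i\int_{A_i}|\nabla f|\le C(1+H)\omega$.

*Step 3: quantization.* We use a standard coarea argument. For integers $j\ge1$ and $j\le-2$, let $I_{ij}=(m_i+jT,m_i+(j+1)T)$. At a point of $\partial^*\{f>c\}\setminus S_f$, the approximate limit of $f$ is $c$. Since $f\in SBV$, the coarea formula provides $c_{ij}\in I_{ij}$ such that $\{f>c_{ij}\}$ has finite perimeter and
$$\mathcal H\big(Q_i^*\cap\mathcal X\cap\partial^*\{f>c_{ij}\}\setminus S_f\big)\le\frac1T\int_{A_i\cap\{f\in I_{ij}\}}|\nabla f|\,dx.$$

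Define $f_i$ on $Q_i^*\cap\mathcal X$ as follows. Put $f_i=m_i$ where $c_{i,-2}<f\le c_{i,1}$. On every other band between consecutive levels $c_{ij}$, let $f_i$ be the lower level. Then $f_i$ is an $SBV$ function with finitely many values, $|f_i-f|\le2T$, and $f_i=m_i$ outside $A_i$. Also
$$\mathcal H(S_{f_i}\setminus S_f)\le T^{-1}\int_{A_i}|\nabla f|\,dx.$$

*Step 4: gluing.* Let $u=\sum_i\phi_if_i$. The bounds on $|u-f|$ and $\mathcal H(S_u)$ follow from Steps 2 and 3. Since $\nabla u=\sum_i(f_i-f)\nabla\phi_i$, we have $\ell|\nabla u|\le CT$. If $x\notin\bigcup_iA_i$, then every $m_i$ with $x\in Q_i^*$ lies within $T$ of $f(x)$. At such points $\nabla u=\sum_im_i\nabla\phi_i$, which equals the field (8). ∎

*Proof of Theorem 1.* Let $H=\mathcal H(S_f)$. Constants may now depend on $H$, but not on $\epsilon$. In case (B) we prove parts 1 and 2 in greater generality, for later use. We allow $w$ and $g$ to vary along the sequence, provided that $1/k\le w\le k$, $|Dw|(\mathcal X)\le k$, and
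$$\lambda\int(|g-f|-\epsilon\tau)_+^2dx=o(\nu)\qquad\text{for every }\epsilon>0.\tag{10}$$
A fixed $w\in BV$ meets these requirements after enlarging $k$.

*Step 1: a comparison function.* We claim that for every small $\epsilon>0$, far enough along the sequence, there is $u_0$ with
$$\|u_0-f\|_\infty+\omega_{u_0}(\ell)\le C\epsilon\tau,\qquad\mathcal H(S_{u_0})\le H+1,\qquad|\gamma|+\frac{W(u_0)}{2k}\le H+C\epsilon.\tag{11}$$

In case (B), apply Lemma 6 with $T$ a small fixed multiple of $\epsilon\tau$. This gives an $(\epsilon\tau,C)$-outline $u$ with $|u-f|\le\epsilon\tau/2$ and $\mathcal H(S_u)\le H+o(1)$. By (10), Lemma 5 eventually applies and yields (11).

In case (A), take $u_0=f$. Choose a fixed $P\in C_c^\infty$ with $\|P-w\nabla f\|_2^2\le\epsilon\inf\nu$. Since $\tau\ge c\sqrt\ell$, the size condition of Lemma 4 eventually holds, and $R\le\epsilon+o(1)$. By Cauchy–Schwarz and absolute continuity of the integral, $\omega_f(\ell)=o(\sqrt\ell)=o(\tau)$. So (11) holds again.

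*Step 2: a flat estimate.* Let $0<\kappa\le1$ and $W=W(u_0)$. The set $\{|t-u_0|>\kappa\tau\}$ has $\mu$-measure at most $W\ell/\kappa^2$. On this set,
$$|t-u_0|+|a-\nabla u_0|\le\frac{2\ell}{\kappa\tau}\big(|a-\nabla u_0|^2+\lambda(t-u_0)^2\big).$$
Lemma 2 with $\theta=\kappa\tau$, together with (7) for $u_0$, gives
$$\mathbb F(\gamma,\gamma_{u_0})\le4\kappa\tau\big(|\gamma|+\mathcal H(S_{u_0})\big)+\frac{C\tau W}\kappa+C\Big(1+\frac W{\kappa^2}\Big)\omega_{u_0}(\ell).\tag{12}$$
Lemma 2 applied to the triple of $f$, with $\theta=C\epsilon\tau$, gives $\mathbb F(\gamma_f,\gamma_{u_0})\le C\epsilon\tau$.

*Step 3: part 1.* Fix one $\epsilon$ and take $\kappa=1$. Then $\mathbb F(\gamma,\gamma_f)\le C\tau\to0$. Since $\epsilon$ is arbitrary in (11), we also have $\limsup|\gamma|\le H$. The space $Z$ is compact, and by Lemma 3 every weak cluster point of the measures $\gamma$ equals $\gamma_f$.

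*Step 4: part 2.* Now $|\gamma|\to H$, so (11) gives $W\le C\epsilon$ eventually. Taking $\kappa=\sqrt\epsilon$ in (12) yields $\limsup\mathbb F(\gamma,\gamma_f)/\tau\le C\sqrt\epsilon$.

Since $\hat u(x)$ is a median of $\mu_x$, we have $|\hat u-u_0|^2\le2\int(t-u_0)^2d\mu_x$. For small $\epsilon$, therefore,
$$\int(|\hat u-f|-\tau)_+^2dx\le2W\nu/\lambda\le C\epsilon\,\nu/\lambda.$$
Let $\epsilon\to0$ in both bounds.

*Step 5: part 3.* Comparison with $f$ gives
$$\int w\big(|a|^2+\lambda(t-f)^2\big)d\mu\le\int w|\nabla f|^2dx+\nu(H-|\gamma|+\delta)=\int w|\nabla f|^2dx+o(1).$$
Hence $\|v-\mathbb 1_f\|_1=\int|t-f|\,d\mu\to0$, and $\bar a=\int a\,d\mu_x$ is bounded in $L^2$. Identity (4) with $\Phi=t\varphi(x)$, together with part 1, shows that $\bar a\rightharpoonup\nabla f$. Expanding the square now gives $\int w|a-\nabla f|^2d\mu\to0$.

Finally, (4) and $D_tv=-\mu$ imply
$$|Dv|(\mathcal X\times\mathbb R)\le\int\sqrt{1+|a|^2}\,d\mu+\int(t-s)\,d\gamma.$$
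The right side converges to
$$\int\sqrt{1+|\nabla f|^2}\,dx+\int_{S_f}(f^+-f^-)\,d\mathcal H=|D\mathbb 1_f|(\mathcal X\times\mathbb R).$$
Together with lower semicontinuity of the variation on open sets, this gives $|Dv|\rightharpoonup|D\mathbb 1_f|=\mathcal H^d\llcorner\Gamma_f$. ∎

### B.3 Proof of Theorem 2

Put $\beta=1-1/p$. Then $\tau^2=\nu\lambda^{-1/2}$ and $(\tau/\ell^\beta)^2=\nu\lambda^{1/2-1/p}$. Hölder's inequality gives $\omega_f(\ell)=o(\ell^\beta)$ if $p<\infty$, and $\omega_f(\ell)=O(\ell)$ if $p=\infty$. So (II) implies (I), by case (B) of Theorem 1.

For the converse, fix a cube $U_0$ compactly contained in $\mathcal X$.

**Loss of jumps.** Suppose that $\tau\ge\tau_0>0$ along a subsequence, and let $f=c\mathbb 1_{U_0}$. Comparison with $\eta_\ell*f$ gives $\nu|\gamma|\le Cc^2/\ell$, that is, $|\gamma|\le Cc^2/\tau_0^2$. For small $c>0$ this is at most $\mathcal H(\partial U_0)/2$.

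**False jumps.** Suppose that $\tau\to0$ and (6) fails. Pass to a subsequence, indexed by $j$, along which $\tau_j/\ell_j^\beta\to0$ if $p<\infty$, or $\tau_j/\ell_j$ is bounded if $p=\infty$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d;[0,1])$ and a large integer $K$. Constants below may depend on $\varphi$, but not on $K$ or $j$.

Let $U_j$ be a union of $\lceil j\ell_j^{1-d}\rceil$ disjoint open cubes of side $\ell_j$. Then $|U_j|=V_j\ell_j$ with $j\le V_j\le2j$. The cubes fit in a slab of $U_0$ of thickness $Cj\ell_j$. After thinning the subsequence, we may assume that these slabs are disjoint and that $K\tau_j\le1$. If $p<\infty$, we may also assume that $\sum_jj(\tau_j/\ell_j^\beta)^p<\infty$.

Let $f_j$ equal $K\tau_j$ times a rescaled copy of $\varphi$ on each cube of $U_j$, and $0$ elsewhere. Put $f=\sum_jf_j$. We have
$$\|\nabla f_j\|_p^p\le CK^pV_j(\tau_j/\ell_j^\beta)^p\quad(p<\infty),\qquad\|\nabla f_j\|_\infty\le CK\tau_j/\ell_j.$$
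So $f$ is continuous and belongs to $W^{1,p}$. Fix $j$, drop it from $U,V,\ell,\tau$, and let $v$ minimize $E$.

*The bulk energy in $U$ is of order $K$.* Split each cube of $U$ into $K^d$ equal subcubes. Their perimeters sum to $2dKV$. Define $\mu'_x=\mu_x$ outside $U$. On each subcube, let $\mu'_x$ be the point mass at the value of $f$ at the center. The fidelity cost of $\mu'$ in $U$ is at most $C\lambda\tau^2|U|=C\nu V$.

Let $\Phi$ be admissible in (3). Subtracting $\Phi(x,0)$ does not change the expression in (3), so we may assume $|\Phi|\le\nu$ for $t\in[0,1]$. The divergence theorem on the subcubes gives
$$-\int_U\operatorname{div}_x\Phi\,d\mu'\le2dK\nu V.$$
Next take smooth cutoffs $\zeta\uparrow\mathbb 1_U$ with $\int|\nabla\zeta|\le CV$, and test (4) with $(1-\zeta)\Phi$. Passing to the limit and using Young's inequality,
$$-\int_{\mathcal X\setminus U}\Big(\operatorname{div}_x\Phi+\frac{|\partial_t\Phi|^2}{4w}\Big)d\mu\le\int_{\mathcal X\setminus U}w|a|^2d\mu+\nu|\gamma|+C\nu V.$$
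These three estimates bound the energy of $\mu'$. Since $v$ is a minimizer, (5) gives
$$\int_U\big(|a|^2+\lambda(t-f)^2\big)d\mu\le CK\nu V.\tag{13}$$

*Such a low energy requires jumps.* Let $y=t-f_j(x)$ and $\psi(y)=y\chi(y/(K\tau))$. Test (4) with $\Phi=\psi(y)\nabla f_j$, which satisfies $|\Phi|\le CK^2\nu$. We obtain
$$\int|\nabla f_j|^2dx\le CK^2\nu|\gamma|+\int_U\big(\psi\,\Delta f_j+\psi'\,\nabla f_j\cdot a+(1-\psi')|\nabla f_j|^2\big)d\mu.$$
The left side equals $cK^2\nu V$, where $c=\int|\nabla\varphi|^2>0$.

We have $|\psi|\le|y|$, $|\psi'|\le C$ and $|1-\psi'|\le C|y|/(K\tau)$. The last integrand is therefore at most $C(K\tau/\ell)(|a|+|y|/\ell)$. By Cauchy–Schwarz and (13), its integral is at most $CK^{3/2}\nu V$. Thus
$$C|\gamma|\ge(c-CK^{-1/2})V_j.$$
For large $K$, the right side tends to infinity with $j$. ∎

### B.4 Proof of Theorem 3

Let $\bar f$ equal $\mathbb E[f(X)\mid X\in Q]$ on each cell $Q$. Suppose $n\ge CN^d\log n$. By Chernoff's bound, every cell contains at least $nN^{-d}/(2k)$ observations, except with probability $n^{-2}/2$.

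Given the cell memberships, the variables $Y_i-\bar f(X_i)$ are independent, centered and sub-Gaussian with variance proxy $\sigma^2+1/4$. A union bound over the cells shows that, with probability at least $1-n^{-2}$,
$$\|\hat f_N-\bar f\|_\infty\le C_\sigma\sqrt{N^d\log n/n}.\tag{14}$$
By the Borel–Cantelli lemma, $\|\hat f_N-\bar f\|_\infty=o(\tau)$ almost surely.

The Poincaré inequality on cells and the bounds on the density give
$$\|\bar f-f\|_2^2\le\|\bar f-f\|_1\le C|Df|(\mathcal X)/N=o(\nu/\lambda).$$
So $g=\hat f_N$ satisfies (10) almost surely, and the proof of Theorem 1 in case (B) applies. ∎

### B.5 Proof of Theorem 4

**Upper bound.** Constants may now depend on $p$, $L$ and $\sigma$, but not on $\nu_0$. We have $\ell=1/N$, $\tau=\sqrt{\nu_0}\,\ell^\beta$ and $\omega_f(\ell)\le L\ell^\beta$. Assume $\nu_0\ge1$ and work on the event (14), where $|\hat f_N-\bar f|\le C\ell^\beta$.

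The cells are the cubes $Q_i\subset\mathcal X$. Let $m_i$ be the value of $\bar f$ on $Q_i$, with $m_i=0$ for cubes outside $\mathcal X$. With $e$ as in (7) for $f$, call a cell $Q_i$ *good* if
$$Q_i^*\subset\mathcal X,\qquad\mathcal H(S_f\cap Q_i^*)=0,\qquad\int_{Q_i^*}e\,dx\le\ell^{d-1+\beta}.$$
By the box-counting condition and $\int e\le L\ell^\beta$, at most $C\ell^{1-d}$ cells are bad.

If $Q_i$ is good, then $f\in W^{1,1}(Q_i^*)$ and $\int_{Q_i^*}|\nabla f|\le C\ell^{d-1+\beta}$. By the Poincaré inequality, the values $m_j$ of the cells inside $Q_i^*$ differ by at most $C\ell^\beta$.

Set $u=\sum_j\phi_jm_j$ on good cells and $u=\bar f$ on bad cells. Then $S_u$ lies on the faces of bad cells, so $\mathcal H(S_u)\le C$. On good cells, $\nabla u$ equals the field (8) with $T=C\ell^\beta$. Thus $u$ is a $(C_1\ell^\beta,C)$-outline with $|\hat f_N-u|\le C_1\ell^\beta$, for some constant $C_1$.

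For large $\nu_0$, Lemma 5 applies with $\epsilon=C_1/\sqrt{\nu_0}$. It gives $u_0$ with
$$|u_0-\bar f|+\ell|\nabla u_0|\le C\ell^\beta,\qquad|\gamma|+W(u_0)+\mathcal H(S_{u_0})\le C.$$
By (12) with $\kappa=1$, we get $\mathbb F(\gamma,\gamma_{u_0})\le C\tau$.

It remains to compare $u_0$ with $f$. On good cells, averaging (9) gives $|f-\bar f|\le C\ell^\beta+r$, where
$$r(x)=C\ell^{1-d}\int_{|z|\le\sqrt d\,\ell}\int_0^1e(x+sz)\,ds\,dz,\qquad\int r\,dx\le C\ell^{1+\beta}.$$
By Markov's inequality, $|f-u_0|\le C_2\ell^\beta$ outside a set of measure at most $C\ell$. By (7), the integral of $|f-u_0|+|\nabla f|+|\nabla u_0|$ over that set is at most $C\ell^\beta$. Lemma 2, applied to the triple of $f$ with $\theta=C_2\ell^\beta$, gives $\mathbb F(\gamma_f,\gamma_{u_0})\le C\ell^\beta$. Hence $\mathbb F(\gamma,\gamma_f)\le C\sqrt{\nu_0}\,N^{-\beta}$.

**Lower bound.** Let $h=1/\lceil n^{1/(d+2\beta)}\rceil$ and write $x=(x_1,x')$. Divide $(0,1)^{d-1}$ into $M=h^{1-d}$ cubes of side $h$, with centers $x_j'$. Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^d;[0,1])$ with $\varphi(0)>0$. For $\iota\in\{0,1\}^M$, put
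$$f_\iota(x)=c_0h^\beta\,\mathbb 1_{\{x_1>1/2\}}\sum_j\iota_j\,\varphi\Big(\frac{x_1-1/2}h,\frac{x'-x_j'}h\Big).$$
The jump set lies in $\{x_1=1/2\}$, and $\|\nabla f_\iota\|_p\le Cc_0h^{\beta-1+1/p}=Cc_0$. So $f_\iota\in\mathcal F_p(L)$ for small $c_0$.

Choose $\psi\in C_c^\infty(0,1)$ with $|\psi|,|\psi'|\le1$ and $\psi(1/2)=1/4$. Let $q$ be the field with first component
$$\psi(x_1)\sum_j(\iota_j-\iota_j')\,\varphi\big(0,(x'-x_j')/h\big)$$
and all other components zero. It is admissible for $\mathbb F$, and it gives
$$\mathbb F(\gamma_{f_\iota},\gamma_{f_{\iota'}})\ge c\,h^\beta\,\|\iota-\iota'\|_1/M.$$
Given an estimator $\hat\gamma$, let $\hat\iota$ minimize $\mathbb F(\hat\gamma,\gamma_{f_{\iota'}})$ over $\iota'$. By the triangle inequality,
$$\mathbb F(\hat\gamma,\gamma_{f_\iota})\ge\tfrac c2\,h^\beta\,\|\hat\iota-\iota\|_1/M.$$

If $\iota$ and $\iota'$ differ in one coordinate, the Kullback–Leibler divergence between the two sample laws is at most $nc_0^2h^{2\beta+d}/(2\sigma^2)$. This is at most $1$ for small $c_0$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives an $\iota$ with $\mathbb E_\iota\|\hat\iota-\iota\|_1\ge c'M$, for an absolute constant $c'>0$.

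Since $\|\hat\iota-\iota\|_1\le M$, this distance is at least $c'M/2$ with probability at least $c'/2$. The claim follows because $h\ge\frac12n^{-1/(d+2\beta)}$. ∎
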